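\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Nearly Optimal Quantum Fast-Forwarding of Toeplitz Matrices\\ with Continuous Generating Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum computer can evolve under a circulant matrix for any length of time with $O(1)$ queries to its generating function. We determine how much of this advantage survives for an $n\times n$ Toeplitz matrix $T_n(f)$. Let $f$ be a continuous real function, given by an oracle, that varies by at most $\delta$ on intervals of length $1/n$. We implement $e^{-itT_n(f)}$ with $\tilde O(1+\delta t)$ queries and gates, and prove that $\Omega(\delta t)$ queries are needed in the worst case once $\delta t$ exceeds a constant. The hidden factors are polylogarithmic in $n$, $t$, the precision, and the resolution at which $f$ must be sampled. In particular, every $1$-Lipschitz $f$ can be simulated up to time $n$ at polylogarithmic cost, exponentially faster than by general methods. If $\|T_n(f)^{-1}\|\le\kappa$, the same technique block-encodes the inverse with normalization $O(\kappa)$ at cost $\tilde O(1+\delta\kappa)$, even for indefinite matrices. The fast-forwarding is special to scalar symbols: Lipschitz $2\times2$ matrix symbols require $\Omega(\sqrt t)$ queries for every $n$.
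\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms can invert or exponentiate suitable matrices at a cost that is polylogarithmic in the dimension \cite{HHL,LC,GSLW}. They gain much less in the other parameters. For general matrices, the cost of inversion is essentially linear in the condition number \cite{HHL}, and the cost of evolution is linear in the time \cite{BACS}. Families that beat the latter bound are called fast-forwardable, and exponential fast-forwarding is equivalent to exponentially precise energy measurement \cite{AA}. The standard examples, such as commuting and quadratic Hamiltonians, rely on an explicit diagonalization \cite{AA,GSS}.

Toeplitz matrices are a natural place to look for more. They are the covariance matrices of stationary time series and the discretizations of convolution operators. A Hermitian Toeplitz matrix $T_n(f)$ also describes a particle hopping on a chain of $n$ sites with open ends, and its generating function, or symbol, $f$ is the dispersion relation. Closing the chain into a ring gives a circulant matrix. Its eigenbasis is the Fourier basis and its eigenvalues are values of $f$, so any function of it can be applied with $O(1)$ evaluations of $f$.

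Wan et al.\ \cite{Wan} proposed to carry this advantage over to Toeplitz systems. Given an oracle for a positive continuous $f$, they replace $T_n(f)$ by its associated circulant and read the eigenvalues from the oracle, which avoids phase estimation. However, the two matrices are close only in relative Frobenius norm. For $f=3+2\cos\theta$ and right-hand side $|0\rangle$, the two normalized solutions stay a constant distance apart as $n$ grows. Other work treats the Toeplitz matrix itself, through circulant embeddings and block-encodings \cite{MW,ZW,Wan2} or by splitting it into terms that are easy to exponentiate \cite{Tra,Gut}. To our knowledge, the best method for a general continuous or Lipschitz $f$ is still to block-encode $T_n(f)$ as a corner of a circulant and run a general algorithm \cite{LC,GSLW}. This costs about $t\|f\|_\infty$ queries for evolution and $\|f\|_\infty\|T_n(f)^{-1}\|$ for inversion. The latter can be improved quadratically in some positive definite cases \cite{OD}. The interaction picture \cite{LW} and fast-inversion preconditioning \cite{TAWL}, applied around the circulant, pay for the norm of the difference of the two matrices, and this norm does not tend to zero.

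Can a Toeplitz matrix be handled as cheaply as a circulant? The obstacle is the boundary. A wave of energy $E$ that reaches the end of the chain scatters among the solutions of $f(\theta)=E$. There can be of order $n$ relevant solutions, and an efficient algorithm cannot even list them.

In this paper we answer the question up to polylogarithmic factors. Suppose that the continuous real function $f$ varies by at most $\delta$ on intervals of length $1/n$. Then $e^{-itT_n(f)}$ can be implemented, on all input states, at cost $\tilde O(1+\delta t)$ (Theorem \ref{thm:evol}), and this is optimal in the worst case (Theorem \ref{thm:lower}). Thus the modulus of continuity at scale $1/n$ takes the place of the norm. For $1$-Lipschitz $f$ the cost is $\tilde O(1+t/n)$, so one pays only for the number of times the particle can cross the whole chain. Inversion improves in the same way for real symbols, and for complex symbols with nonnegative real part (Theorem \ref{thm:inv}). We assume no bandedness, analyticity or summability of the entries. We do need to query $f$ on a grid fine enough to determine $T_n(f)$, whose size enters only polylogarithmically.

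The algorithm starts from the Wiener--Hopf factorization of the resolvent. The factors depend on all values of $f$, and their moduli vary by powers of $n$, so multiplying their block-encodings would destroy the speedup. We show that the moduli obey an averaging inequality on the tree of dyadic intervals. Consequently the badly scaled product can be read off from two well-conditioned sparse linear systems on that tree. Crude Monte Carlo estimates suffice to set up these systems, and unbiased estimates, taken in superposition, then give high precision.

Section II collects the background. Section III describes the algorithm, and Sec.~IV analyzes it. Section V gives the lower bounds, and Sec.~VI treats Lipschitz symbols and linear systems. Sections VII and VIII contain the discussion and the conclusion. The longer proofs are in the appendices.

\section{A review of Toeplitz matrices and block-encodings}

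All symbols are continuous and $2\pi$-periodic, and $n\ge2$. The Toeplitz matrix generated by $g$ is
\begin{equation}
T_n(g)=(\hat g_{j-k})_{j,k=0}^{n-1},\qquad
\hat g_k=\int_0^{2\pi}g(\theta)e^{-ik\theta}\frac{\ud\theta}{2\pi}.
\end{equation}
We identify a vector $p\in\mathbb C^n$ with the function $\sum_kp_ke^{ik\theta}$, so that $\langle q|T_n(g)|p\rangle=\int g\bar qp\,\ud\theta/2\pi$. The modulus of continuity
\[
\omega_g(s)=\max_{|\theta-\theta'|\le s}|g(\theta)-g(\theta')|
\]
satisfies $\omega_g(rs)\le(r+1)\omega_g(s)$.

Let $N=2^L\ge n^2$ and $\theta_x=2\pi x/N$ for $0\le x<N$. As in Ref.~\cite{Wan}, but on this finer grid, a query is the map
\[
|x\rangle|z\rangle\mapsto|x\rangle|z\oplus g(\theta_x)\rangle .
\]
Let $F_{xk}=N^{-1/2}e^{ik\theta_x}$ be the Fourier matrix, $D_g=\diag(g(\theta_x))$, and $\Pi$ the projection onto the frequencies $0,\dots,n-1$. We write
\begin{equation}
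T(g)=\Pi F^\dagger D_gF\,\Pi
\end{equation}
for the $n\times n$ corner of the associated circulant of order $N$. It has norm at most $\|g\|_\infty$ and is Hermitian for real $g$. If $\re g\ge\eta>0$, then $\|T(g)^{-1}\|\le1/\eta$.

\begin{lemma}\label{lem:grid}
$\|T_n(g)-T(g)\|\le\omega_g(2\pi/N)+4\pi n\|g\|_\infty/N$.
\end{lemma}

\begin{proof}
For unit vectors $p,q$ put $r=\bar qp$. The means of $|r|$ and $|r'|$ over the circle are at most $1$ and $2n$. The number $\langle q|T(g)|p\rangle$ is the Riemann sum for the mean of $gr$. On $[\theta_x,\theta_{x+1}]$ we have
\[
|(gr)(\theta)-(gr)(\theta_x)|\le\omega_g(\tfrac{2\pi}N)|r(\theta)|+\|g\|_\infty\!\int_{\theta_x}^{\theta_{x+1}}\!|r'| .
\]
Averaging over $\theta$ proves the claim.
\end{proof}

The conjugate function $\tilde\psi$ of $\psi$ has Fourier coefficients $-i\operatorname{sgn}(k)\hat\psi_k$. Damping them by $e^{-|k|y}$ gives $Q_y*\psi$, where the convolution uses the measure $\ud\xi/2\pi$ and
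\begin{equation}\label{eq:Q}
Q_y(\xi)=\frac{\sin\xi}{\cosh y-\cos\xi},\qquad|Q_y(\xi)|\le\frac{10}{|\xi|+y}
\end{equation}
for $|\xi|\le\pi$. Comparing coefficients shows that
\begin{equation}\label{eq:Qerr}
\|\tilde\psi-Q_y*\psi\|_\infty\le y\sum_k|k||\hat\psi_k|.
\end{equation}

We always take $L$ larger than a suitable absolute constant, and call a quantity \emph{negligible} if it is $2^{-\Omega(L^2)}$. It remains negligible after taking a square root or multiplying by $N^{O(1)}$. Oracle values and reversible arithmetic use $\poly(L)$ bits, enough to make rounding negligible. The \emph{cost} of a circuit is its number of queries and one- and two-qubit gates.

A unitary is a block-encoding of $A$ with normalization $\alpha$ if its block with all ancillas in $|0\rangle$ is $A/\alpha$. Unless an error is specified, we allow a negligible error in $A$. We use the following facts from Ref.~\cite{GSLW}. They preserve negligibility of errors when the parameters are $N^{O(1)}$.

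(B1) Block-encodings can be multiplied and added, which multiplies and adds their normalizations. A normalization can be increased at will. A diagonal matrix with reversibly computable entries of modulus at most $\alpha$ has a block-encoding with normalization $\alpha$.

(B2) If $A$ has normalization $\alpha$ and $\|A^{-1}\|\le\beta$, then $A^{-1}$ can be block-encoded with normalization $O(\beta)$. This takes $\alpha\beta\poly(L)$ gates and uses of the given encoding and its inverse, and the rest of the circuit does not depend on $A$.

(B3) A unitary that is block-encoded with normalization $O(1)$ can be implemented with $O(1)$ uses of the encoding and its inverse, by oblivious amplitude amplification.

\section{Quantum Algorithm}

We first describe inversion, since evolution is built from it. Assume that
\begin{equation}\label{eq:ass}
\begin{gathered}
|g|\le4,\qquad\re g\ge0,\qquad\omega_g(1/n)\le\delta\le8,\\
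\|T(g)^{-1}\|\le\kappa,\qquad1\le\kappa\le N .
\end{gathered}
\end{equation}
Let $B$ be the largest power of two not exceeding $\max(1,n/L^3)$, and set
\begin{equation}\label{eq:par}
h=2\pi/B,\qquad\eta=\max(24\,\delta nh,\ 1/\kappa).
\end{equation}
Since $1\le nh\le4\pi L^3$, we have
\begin{equation}\label{eq:eta}
\eta\ge12\,\omega_g(h),\qquad1\le\eta\kappa\le1+O(L^3)\,\delta\kappa .
\end{equation}
We smooth and shift the symbol by defining
\begin{equation}\label{eq:a}
a(\zeta)=\eta+\frac1{\sqrt\pi}\int_{\mathbb R}g(h\lfloor s\rceil)\,e^{-(\zeta/h-s)^2}\ud s,
\end{equation}
where $\lfloor s\rceil$ is the integer nearest to $s$. This function is entire and $2\pi$-periodic. At any real point it can be evaluated to $\poly(L)$ bits at cost $\poly(L)$, by truncating the Gaussian.

\begin{lemma}\label{lem:smooth}
If $|\im\zeta|\le h$, then $|a(\zeta)-\eta-g(\re\zeta)|\le\eta/2$. In particular $\re a(\zeta)\ge\eta/2$.
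\end{lemma}

\begin{proof}
Put $\theta=\re\zeta$. The complex Gaussian in Eq.~\eqref{eq:a} has integral $\sqrt\pi$ and modulus at most $e\cdot e^{-(\theta/h-s)^2}$. Also $|g(h\lfloor s\rceil)-g(\theta)|\le(|s-\theta/h|+\frac32)\,\omega_g(h)$. The difference is therefore at most $e(\pi^{-1/2}+\frac32)\,\omega_g(h)\le6\,\omega_g(h)\le\eta/2$.
\end{proof}

The main task is to block-encode
\[
R=T(a)^{-1}
\]
with normalization $\poly(L)/\eta$. If $B=1$, then $a$ is constant and this is trivial. In constructing $R$ we therefore assume $B\ge2$, so that $nh\ge2\pi L^3$.

Let $\psi=\log a$ be the principal logarithm. On the real line put $\varphi=\im\psi$, so that $|\varphi|<\pi/2$. The Wiener--Hopf factors of $1/a$ are
\begin{equation}\label{eq:uv}
u=e^{-(\psi+i\tilde\psi)/2},\qquad v=e^{-(\psi-i\tilde\psi)/2}.
\end{equation}
They satisfy $auv=1$. The functions $u^{\pm1}$ contain only nonnegative frequencies, and $v^{\pm1}$ only nonpositive ones. Near the two ends of the chain, $R$ acts as $T(u)T(v)$ and $T(v)T(u)$, respectively. Now
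\begin{equation}\label{eq:K}
T(u)T(v)=\Pi F^\dagger(D_uKD_v)F\,\Pi,\qquad K=F\Pi F^\dagger .
\end{equation}
The entries of $K$ are explicit geometric sums. If $d(x,y)$ denotes distance modulo $N$, then
\begin{equation}\label{eq:Kbound}
|K_{xy}|\le1/\max(1,d(x,y)).
\end{equation}

The difficulty lies in the moduli
\begin{equation}\label{eq:mod}
|u|=|a|^{-1/2}e^{\tilde\varphi/2},\qquad|v|=|a|^{-1/2}e^{-\tilde\varphi/2}.
\end{equation}
The function $\tilde\varphi$ can vary by a multiple of $\log n$, so the three factors in $D_uKD_v$ cannot be encoded separately.

To handle them together, consider the binary tree of dyadic intervals $J\subseteq\{0,\dots,N-1\}$, whose leaves are the points $x$. Define
\begin{equation}\label{eq:sJ}
\zeta_J=\frac{2\pi}N(\min J+i|J|),\qquad s_J=(Q_{\im\zeta_J}*\varphi)(\re\zeta_J).
\end{equation}
Thus $s_J$ is $\tilde\varphi$ smoothed at the scale of $J$. Given estimates $\sigma_J$ of $s_J$, define two sparse matrices on the nodes of the tree by
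\begin{equation}\label{eq:S}
S_\pm|J\rangle=\frac1{\sqrt2}\sum_{J'\text{ child of }J}e^{\pm(\sigma_{J'}-\sigma_J)/2}|J'\rangle .
\end{equation}

\noindent\textbf{Algorithm 1 (inversion).}\\
1. Prepare a uniform superposition of random seeds. Each seed fixes Monte Carlo estimates $\sigma_J,u_x^*,v_x^*$ of $s_J,u(\theta_x),v(\theta_x)$, which are computed reversibly when needed.\\
2. Invert $I-S_+$ and $I-S_-$. Use the inverses to encode the two matrices with entries $e^{\pm(\sigma_x-\sigma_y)/2}K_{xy}$.\\
3. Multiply by $\diag(u_x^*e^{-\sigma_x/2})$ and $\diag(v_x^*e^{\sigma_x/2})$ on the appropriate sides, and undo the preparation of the seeds. This encodes $D_uKD_v$ and $D_vKD_u$.\\
4. Apply Fourier transforms and combine the two halves of the chain to obtain $R$.\\
5. Use $R$ as a preconditioner to invert $T(g)$.

\medskip
For evolution under $H=T(f)$, with $f$ real and $|f|\le1$, we apply Algorithm 1 to $g=\gamma+i(f-E)$. This yields the Cayley transforms
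\begin{equation}\label{eq:cayley}
\begin{aligned}
U_{E,\gamma}&=2\gamma\,[\gamma+i(H-E)]^{-1}-I\\
&=\exp\Big(\!-2i\arctan\frac{H-E}\gamma\Big).
\end{aligned}
\end{equation}

\noindent\textbf{Algorithm 2 (evolution).}\\
1. Start with $E=0$ and $\gamma=1$. Coherently estimate the phase of $U_{E,\gamma}$ to constant precision, update $E$, and halve $\gamma$. Continue until $\gamma\le\delta$.\\
2. For a time $s\le1/(2\gamma)$, apply the phase $e^{-isE}$ and a short series in $U_{E,\gamma}$ and its inverse that approximates $e^{-is(H-E)}$.\\
3. Undo step 1 and amplify.\\
4. Repeat until the total time is $t$.

\section{Error Analysis and Runtime}

In both theorems below, the algorithm is given the numerical parameters and has oracle access to the symbol. The integer $N_0$ only specifies how finely the symbol must be sampled. Under a fixed H\"older condition, it can be taken polynomial in $t/\epsilon$ or $\kappa/\epsilon$.

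\begin{theorem}\label{thm:evol}
Let $f$ be continuous and real with $|f|\le1$, and let $t\ge1$ and $0<\epsilon<1$. Suppose that $\omega_f(1/n)\le\delta$ and $\omega_f(1/N_0)\le\epsilon/(4t)$. Then $e^{-itT_n(f)}$ can be implemented with operator-norm error $\epsilon$ at cost
\[
(1+\delta t)\polylog(ntN_0/\epsilon).
\]
\end{theorem}

\begin{theorem}\label{thm:inv}
Let $g$ be continuous with $|g|\le1$, and either real or with $\re g\ge0$. Let $0<\epsilon<1$. Suppose that $\|T_n(g)^{-1}\|\le\kappa$, $\omega_g(1/n)\le\delta$ and $\omega_g(1/N_0)\le\epsilon/(8\kappa^2)$. Then $T_n(g)^{-1}$ has a block-encoding with normalization $O(\kappa)$, error $\epsilon$, and cost
\[
(1+\delta\kappa)\polylog(n\kappa N_0/\epsilon).
\]
\end{theorem}

The proofs rest on four lemmas, stated in the setting of Sec.~III. The first is a quantitative form of the classical finite-section formula \cite{BS}. Let $\chi_1$ project onto the indices $0\le k<n/2$, and let $\chi_2=I-\chi_1$.

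\begin{lemma}\label{lem:WH}
The difference between $R$ and $T(u)T(v)\chi_1+T(v)T(u)\chi_2$ has negligible norm.
\end{lemma}
This is proved in Appendix \ref{app:WH}.

The second lemma says that, although $e^{\pm s_J}$ can grow exponentially along a branch, its average over descendants hardly grows.

\begin{lemma}\label{lem:weights}
(a) If $J'$ is a child of $J$, then $|s_J-s_{J'}|\le2$. If $I$ and $J$ have equal size and are adjacent modulo $N$, then $|s_I-s_J|\le1$.

(b) At every leaf, $|s_x-\tilde\varphi(\theta_x)|=O(1)$.

(c) For every $J$ and $k\ge0$, and for both signs,
\[
2^{-k}\sum_{J'\subseteq J,\ |J'|=2^{-k}|J|}e^{\pm(s_{J'}-s_J)}=O(L).
\]
\end{lemma}
This is proved in Appendix \ref{app:weights}.

The third lemma turns this inequality into a circuit.

\begin{lemma}\label{lem:tree}
Suppose that a reversible subroutine computes real numbers $\sigma_J$ with $|\sigma_J-s_J|\le1$ for all $J$. For either sign, the matrix with entries $e^{\pm(\sigma_x-\sigma_y)/2}K_{xy}$ has a block-encoding with normalization $O(L^4)$, using $\poly(L)$ gates and calls to the subroutine. The normalization and the rest of the circuit do not depend on the numbers $\sigma_J$.
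\end{lemma}
This is proved in Appendix \ref{app:tree}.

The fourth lemma supplies the estimates and removes their errors.

\begin{lemma}\label{lem:R}
$R$ has a block-encoding with normalization $O(L^4/\eta)$ and cost $\poly(L)$.
\end{lemma}
This is proved in Appendix \ref{app:R}.

We can now complete the analysis of Algorithm 1.

\begin{proposition}\label{prop:inv}
Under \eqref{eq:ass}, $T(g)^{-1}$ has a block-encoding with normalization $O(\kappa)$ and cost $(1+\delta\kappa)\poly(L)$. For given $n,N,\delta,\kappa$, the circuit depends on $g$ only through the oracle.
\end{proposition}

\begin{proof}
Put $\Delta=T(a-g)$. By Lemma \ref{lem:smooth}, $\|\Delta-\eta I\|\le\eta/2$, and $\Delta$ has a block-encoding with normalization $3\eta/2$. By (B2), $\Delta^{-1}$ has one with normalization $O(1/\eta)$ and cost $\poly(L)$. Let
\[
G=I-\Delta R=T(g)R .
\]
By Lemma \ref{lem:R}, $G$ has normalization $O(L^4)$ and cost $\poly(L)$. Its inverse is $I+\Delta T(g)^{-1}$, which has norm $O(\eta\kappa)$. Hence (B2) encodes $G^{-1}$ with normalization $O(\eta\kappa)$ at cost $\eta\kappa\poly(L)$. The identity
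\[
T(g)^{-1}=\Delta^{-1}(G^{-1}-I)
\]
and Eq.~\eqref{eq:eta} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
If $g$ is real, replace it by $ig$. We may assume $\delta\le2$, and necessarily $\kappa\ge1$. Take for $N$ the least power of two above $Cn^2\kappa^2N_0/\epsilon$, with $C$ a large constant. Lemma \ref{lem:grid} gives $\|T(g)-T_n(g)\|\le\epsilon/(4\kappa^2)$. Thus $\|T(g)^{-1}\|\le2\kappa$, and the two inverses differ by at most $\epsilon/2$. Apply Proposition \ref{prop:inv} with $2\kappa$ in place of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:evol}]
We may assume $1/t\le\delta\le2$. Take for $N$ the least power of two above $Cn^2tN_0/\epsilon$, and put $H=T(f)$. Lemma \ref{lem:grid} gives $t\|H-T_n(f)\|\le\epsilon/2$, so it suffices to implement $e^{-itH}$ with negligible error.

Let $\gamma_j=2^{-j}$, and let $m\ge1$ be least with $\gamma_m\le\delta$. Then $\gamma_m\ge\delta/4$ and $m\le L$. For $j\le m$ and $|E|\le2$, the symbol $\gamma_j+i(f-E)$ satisfies \eqref{eq:ass} with $\kappa=1/\gamma_j\le4/\delta$. By Proposition \ref{prop:inv}, Eq.~\eqref{eq:cayley} and (B3), the unitary $U_{E,\gamma_j}$ costs $\poly(L)$. The number $E$ enters only through the oracle, so it may be held in a quantum register. We shall use these unitaries $N^{O(1)}$ times, and may therefore treat them as exact.

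Fix an eigenvector of $H$ with eigenvalue $\lambda$, and put $E_0=0$. Suppose that $y=(\lambda-E_j)/\gamma_j$ lies in $[-1,1]$, as it does for $j=0$. The eigenphase of $U_{E_j,\gamma_j}$ is $-2\arctan y\in[-\pi/2,\pi/2]$. Constant-precision phase estimation, with a median of $O(L^2)$ runs, produces a multiple $y'$ of $1/32$ in $[-1,1]$. Except with negligible probability, $|y-y'|\le1/16$. Setting $E_{j+1}=E_j+\gamma_jy'$ then gives
\[
|\lambda-E_{j+1}|\le\gamma_{j+1}/8 .
\]
Also $|E_j|\le2$ for all outcomes. We perform $m$ rounds coherently and write $E=E_m$, $\gamma=\gamma_m$.

Now $y=(\lambda-E)/\gamma$ satisfies $|y|\le1/8$, except with negligible probability. The operator $(U_{E,\gamma}^\dagger-U_{E,\gamma})/2i$ has normalization $1$ and eigenvalue $Y=2y/(1+y^2)$, so $|Y|\le1/4$. The inverse relation $y=(1-\sqrt{1-Y^2})/Y$ is a power series whose coefficients are nonnegative and sum to $1$. Hence, for $0\le s\le1/(2\gamma)$,
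\[
e^{-is\gamma y}=\sum_{k\ge0}c_kY^k,\qquad\sum_k|c_k|\le e^{1/2}<2 .
\]
The terms with $k>L^2$ are negligible when $|Y|\le1/4$. Encode the remaining polynomial with normalization $2$ by (B1), multiply by $e^{-isE}$, and undo the estimation of $E$.

The resulting block is diagonal in the eigenbasis of $H$. Its entry at $\lambda$ is half the average, over the outcomes $E$, of $e^{-isE}$ times the polynomial. This is $e^{-is\lambda}/2$ up to a negligible error, uniformly in $\lambda$. By (B3), $e^{-isH}$ therefore costs $\poly(L)$. Finally, split $t$ into $\lceil2\gamma t\rceil=O(1+\delta t)$ equal steps.
\end{proof}

\section{Lower Bounds}

Theorem \ref{thm:evol} is optimal up to its polylogarithmic factor in every dimension, even for one fixed input state.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all $n\ge2$, $0<\delta\le1$ and $t\ge C/\delta$. Suppose that an algorithm prepares $e^{-itT_n(f)}|0\rangle$ within trace distance $10^{-3}$ for every real $f$ with $|f|\le1$, $\omega_f(1/n)\le\delta$ and Lipschitz constant at most $\delta\max(n,\delta t)$. Then it makes $\Omega(\delta t)$ queries, however fine the grid.
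\end{theorem}

The Lipschitz condition ensures that $N_0$ is polynomial in $nt$ on these instances, so the two bounds do match.

One might suspect that Theorem \ref{thm:evol} follows from translation invariance and a finite propagation speed alone. The next result shows that it does not, since block Toeplitz matrices have both properties.

\begin{theorem}\label{thm:block}
Consider Hermitian $2\times2$ matrix symbols $f$ whose norm and Lipschitz constant are at most $2$. For every $n\ge2$ and all $t$ above an absolute constant, implementing $e^{-itT_n(f)}$ with error $10^{-3}$ requires $\Omega(\sqrt t)$ queries in the worst case.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lower}. In each case an isolated eigenvalue depends on an average of many values of the symbol, and a long evolution measures this average precisely. With a $2\times2$ symbol, a single end of the chain can bind such a state. Our scalar example instead couples the two ends directly, with strength of order $\delta$.

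\section{Special cases}

For Lipschitz symbols we can determine the query complexity at all times.

\begin{corollary}\label{cor:lip}
For real $1$-Lipschitz $f$ with $|f|\le1$ and for $t\ge1$, the worst-case number of queries needed to implement $e^{-itT_n(f)}$ with error $10^{-3}$ is
\[
1+\min(t/n,\sqrt t),
\]
up to factors $\polylog(nt)$. For $t\le n^2$, the number of gates obeys the same upper bound.
\end{corollary}

\begin{proof}
Constant symbols show that at least one query is needed. The rest of the lower bound is Theorem \ref{thm:lower} with $\delta=\min(1/n,t^{-1/2})$. For $t\le n^2$, the upper bound is Theorem \ref{thm:evol} with $\delta=1/n$.

For $t>n^2$, replace \eqref{eq:par} by a power of two $B\in[\sqrt t,2\sqrt t)$, $h=2\pi/B$ and $\eta=\max(12h,1/\kappa)$. Lemma \ref{lem:smooth} still holds. Read the $B$ values $f(jh)$ once. For every $E$ and $\gamma$, the matrix $R$ is then known, so it has a block-encoding with normalization $2/\eta$ that makes no queries. The proof of Proposition \ref{prop:inv} now uses $(1+h\kappa)\poly(L)$ queries. The proof of Theorem \ref{thm:evol}, with $t^{-1/2}$ in the role of $\delta$, uses $\sqrt t\,\poly(L)$ queries in total.
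\end{proof}

For the same symbols, step 1 of Algorithm 2 measures the energy to within $O(1/n)$ at cost $\polylog(n)$. For a fixed nonconstant $f$, this is the order of the mean level spacing.

We next return to the linear systems of Ref.~\cite{Wan}.

\begin{corollary}\label{cor:solve}
Under the assumptions of Theorem \ref{thm:inv}, suppose that a given circuit prepares a unit vector $b$, and let $x=T_n(g)^{-1}b$. Then $x/\|x\|$ can be prepared with error $O(\epsilon)$ in an expected number $O(\kappa/\|x\|)$ of rounds. Each round uses that circuit and its inverse $O(1)$ times and has further cost $(1+\delta\kappa)\polylog(n\kappa N_0/\epsilon)$.
\end{corollary}

\begin{proof}
We have $\|x\|\ge1$, and we may assume $\epsilon\le1/2$. Apply the block-encoding to $b$ and use amplitude amplification \cite{BHMT}.
\end{proof}

For example, take $g(\theta)=|\sin(\theta/2)|$, a discrete half-Laplacian, and $\delta=1/n$. A unit vector satisfies $|p(\theta)|^2\le n$, so at most $1/\pi$ of its mass lies in $|\theta|\le1/n$. Hence $\kappa=O(n)$. For the uniform vector $b$, the Fej\'er kernel gives $\langle b|T_n(g)|b\rangle=O(n^{-1}\log n)$, and so $\|x\|=\Omega(n/\log n)$. This system is therefore solved at cost $\polylog(n/\epsilon)$, although its condition number is nearly linear in $n$.

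\section{Discussion}

Several ingredients come from earlier work. Wiener--Hopf inversion is classical \cite{BS}. The weights $e^{\tilde\varphi}$ lie at the edge of the Helson--Szeg\H{o} class \cite{HS}, and the harmonic function in the proof of Lemma \ref{lem:weights} is the one used for exponential integrability of conjugate functions \cite{Zyg}. Dyadic block-encodings of explicitly known kernels appear in Ref.~\cite{NKL}. Lemma \ref{lem:tree} draws on sparse embeddings of hierarchical matrices \cite{CDGLP}, and on the idea of Sinclair and Jerrum that crude estimates of subtree weights suffice for accurate sampling \cite{SJ}. The unbiased series for an exponential goes back to Bhanot and Kennedy \cite{BK}. Algorithm 2 combines iterative phase estimation \cite{Kit} with the reduction from evolution to energy measurement \cite{AA}. The lower bounds use the adversary method \cite{Amb}. The new step is to encode the Wiener--Hopf product of a black-box symbol with nearly optimal normalization at polylogarithmic cost.

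The results have limits. The powers of $L$ are large, and we have not tried to reduce them. The algorithm needs values of the symbol, and says nothing about access to the matrix entries alone. The lower bounds are worst-case statements about evolution, so smoother or explicitly known symbols may be easier. We have not proved that the factor $\delta\kappa$ in Theorem \ref{thm:inv} is necessary. Complex symbols that wind around the origin, and multilevel Toeplitz matrices, are not covered.

\section{Conclusion}

Given an oracle for a continuous real generating function, the worst-case cost of evolving under a Toeplitz matrix is governed, up to polylogarithmic factors, by the variation of the function over distances $1/n$. For Lipschitz functions this saves a factor of nearly $n$ over general Hamiltonian simulation, and it does so without diagonalizing the matrix. The same quantity bounds the cost of block-encoding the inverse. This gives a precise form, valid for all input states, to the idea of Ref.~\cite{Wan} that large Toeplitz matrices should be almost as easy as circulants.

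\appendix

\section{Proof of Lemma \ref{lem:WH}}\label{app:WH}

We have $1/N\le\eta=O(L^3)$. By Lemma \ref{lem:smooth}, $\psi$ is analytic and $O(L)$ on the strip $|\im\zeta|\le h$. Thus $|\hat\psi_k|=O(L)e^{-h|k|}$, and
\begin{equation}\label{eq:coef}
\sum_k|k||\hat\psi_k|e^{h|k|/2}=O(L/h^2)=O(N).
\end{equation}
Apply Eqs.~\eqref{eq:Q} and \eqref{eq:Qerr}, with $y=1/N$, to $\psi(\cdot+i\tau)$ for $|\tau|\le h/2$. This shows that the analytic continuation of $\tilde\psi$ is $O(L^2)$ on $|\im\zeta|\le h/2$. Hence $a$, $u$ and $v$ are $e^{O(L^2)}$ there, and
\begin{equation}\label{eq:decay}
|\hat a_k|,\ |\hat u_k|,\ |\hat v_k|\le e^{O(L^2)-h|k|/2}.
\end{equation}
Since $nh\ge2\pi L^3$, the sums of these coefficients over $|k|\ge n/2$ are $e^{-\Omega(L^3)}$. Such errors remain negligible after multiplication by $e^{O(L^2)}$.

For $w\in\{a,u,v\}$, the entries of $T(w)$ are $\sum_l\hat w_{j-k+lN}$. So $\|T(w)-T_n(w)\|=e^{-\Omega(L^3)}$, and we may compute with $T_n$, viewing symbols as multiplication operators on $L^2$ of the circle.

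Let $P$ project onto all nonnegative frequencies, and let $p$ be a unit vector in the range of $\chi_1$. Since $v$ has only nonpositive frequencies, $T_n(v)p=Pvp$, and its frequencies lie in $[0,n/2)$. The function $uPvp$ has no negative frequencies. By \eqref{eq:decay}, its part at frequencies $\ge n$ has norm $e^{-\Omega(L^3)}$. Up to a negligible error, therefore,
\[
T_n(a)T_n(u)T_n(v)p=\Pi\,auPvp=\Pi\,v^{-1}Pvp=p .
\]
The last equality holds because $v^{-1}(I-P)vp$ has only negative frequencies.

The reflection $k\mapsto n-1-k$ exchanges the roles of $u$ and $v$, and gives the corresponding statement for $\chi_2$. Thus $T(a)$ times the proposed matrix is $I$ up to a negligible error. Multiplying by $R$, whose norm is at most $2/\eta\le2N$, completes the proof. \qed

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

For $\im\zeta>0$ put
\[
\Phi(\zeta)=\hat\varphi_0+2\sum_{k>0}\hat\varphi_ke^{ik\zeta}.
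\]
This function is bounded, analytic and $2\pi$-periodic, and $s_J=\im\Phi(\zeta_J)$. Its real part is the Poisson extension of $\varphi$, so $|\re\Phi|<\pi/2$. Hence $e^{i\Phi}$ maps the upper half-plane into the right half-plane. The Schwarz--Pick lemma gives $|(e^{i\Phi})'|\le\re(e^{i\Phi})/\im\zeta$, and therefore
\begin{equation}\label{eq:SP}
|\Phi'(\zeta)|\le1/\im\zeta .
\end{equation}
Integrating along horizontal and vertical segments proves (a). Part (b) follows from Eq.~\eqref{eq:Qerr} with $y=2\pi/N$ and Eq.~\eqref{eq:coef}.

For (c) we may assume $1\le k\le L$. Let $\beta=1-1/L$ and
\[
w=\re e^{\mp i\beta\Phi}=e^{\pm\beta\im\Phi}\cos(\beta\re\Phi).
\]
This is a bounded harmonic function. Since $\cos(\beta\pi/2)=\sin(\pi/2L)\ge1/L$,
\begin{equation}\label{eq:w}
L^{-1}e^{\pm\beta\im\Phi}\le w\le e^{\pm\beta\im\Phi}.
\end{equation}
Write $\zeta_J=\theta+iy$ and $y'=2^{-k}y$. Apply the Poisson formula in the half-plane above height $y'$. As $y/2\le y-y'\le y$, the kernel is at least $1/(4\pi y)$ on $[\theta,\theta+y]$. Since $w>0$, it follows that
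\[
w(\zeta_J)\ge\frac1{4\pi y}\int_\theta^{\theta+y}w(\xi+iy')\,\ud\xi .
\]
The path of integration consists of $2^k$ segments of length $y'$, starting at the points $\zeta_{J'}$. On each of them $|\im\Phi-s_{J'}|\le1$, by \eqref{eq:SP}. With \eqref{eq:w} we obtain
\[
2^{-k}\sum_{J'}e^{\pm\beta(s_{J'}-s_J)}\le4\pi eL .
\]
Finally, $|s_{J'}-s_J|\le2L$ by (a). Replacing $\beta$ by $1$ thus increases each term by a factor of at most $e^2$. \qed

\section{Proof of Lemma \ref{lem:tree}}\label{app:tree}

Number the nodes $1,\dots,2N-1$ so that $j$ has children $2j$ and $2j+1$. The matrix $S_\pm$ is a product of two factors. The first is the partial isometry
\[
|j\rangle\mapsto(|2j\rangle+|2j+1\rangle)/\sqrt2\qquad(1\le j<N),
\]
which takes a range test, a cyclic shift of qubits and a Hadamard gate. The second is a diagonal matrix with entries at most $e^2$, by Lemma \ref{lem:weights}(a). So $A_\pm=I-S_\pm$ has normalization $O(1)$.

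The factors in Eq.~\eqref{eq:S} telescope along a branch:
\[
S_\pm^k|J\rangle=2^{-k/2}\sum_{J'\subseteq J,\ |J'|=2^{-k}|J|}e^{\pm(\sigma_{J'}-\sigma_J)/2}|J'\rangle .
\]
For fixed $k$, these columns have disjoint supports. Lemma \ref{lem:weights}(c) therefore gives $\|S_\pm^k\|^2=O(L)$. Since $S_\pm^{L+1}=0$,
\[
\|A_\pm^{-1}\|\le\sum_{k=0}^L\|S_\pm^k\|=O(L^{3/2}).
\]
By (B2), both inverses have block-encodings with a common normalization $\alpha=O(L^{3/2})$, using $\poly(L)$ gates and calls. For a leaf $x$,
\begin{equation}\label{eq:Ainv}
\langle x|A_\pm^{-1}|J\rangle=
\begin{cases}
|J|^{-1/2}e^{\pm(\sigma_x-\sigma_J)/2},&x\in J,\\
0,&x\notin J.
\end{cases}
\end{equation}

Next we sort the pairs $(x,y)$ by scale. Write $J_\ell(x)$ for the dyadic interval of size $2^\ell$ containing $x$. Let $\ell\ge0$ be least with $d(x,y)\le2^\ell$. Then $J_\ell(x)=J_\ell(y)+r2^\ell$ modulo $N$ for some $r\in\{-1,0,1\}$. Take the least such $r$, and call $(\ell,r)$ the type of the pair. There are at most $3L$ types.

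Fix a type. For pairs of that type put
\[
\mu(x,y)=2^\ell K_{xy}\,e^{(\sigma_{J_\ell(x)}-\sigma_{J_\ell(y)})/2},
\]
and put $\mu(x,y)=0$ for all other pairs. By Eq.~\eqref{eq:Kbound} and Lemma \ref{lem:weights}(a), $|\mu|\le2e^{3/2}<9$. Define maps from one register to two by
\begin{align*}
V_+|y\rangle&=\sum_x\langle x|A_+^{-1}|J_\ell(y)+r2^\ell\rangle\,|x,y\rangle,\\
V_-|x\rangle&=\sum_y\langle y|A_-^{-1}|J_\ell(x)-r2^\ell\rangle\,|x,y\rangle .
\end{align*}
Each has a block-encoding with normalization $\alpha$: write the indicated node into a fresh register, apply $A_\pm^{-1}$ to that register, and flag the leaves. By \eqref{eq:Ainv},
\[
\langle x|V_-^\dagger\diag(\mu)V_+|y\rangle=e^{(\sigma_x-\sigma_y)/2}K_{xy}
\]
for pairs of the given type, and this entry is zero otherwise. Summing over the types gives normalization $27L\alpha^2=O(L^4)$. The bounds we used are symmetric under $\sigma\mapsto-\sigma$, which gives the other sign. \qed

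\section{Proof of Lemma \ref{lem:R}}\label{app:R}

By Lemma \ref{lem:WH} and Eq.~\eqref{eq:K}, it suffices to encode $D_uKD_v$ and $D_vKD_u$. We treat the first. The second uses the other sign in Lemma \ref{lem:tree}.

\emph{The estimates.} Let $y_0=2^{-L^2}$. Draw $\xi\in[-\pi,\pi]$ with density $\varrho(\xi)$ proportional to $1/(|\xi|+y_0)$. For every $\theta$ and every $y\ge y_0$, the variable
\[
X=\frac{Q_y(\xi)\,\psi(\theta-\xi)}{2\pi\varrho(\xi)}
\]
has mean $(Q_y*\psi)(\theta)$, and $|X|=O(L^3)$ by \eqref{eq:Q}. We generate $\xi$ from a uniform number through the explicit inverse distribution function. As a function of that number, $X$ has Lipschitz constant $2^{O(L^2)}$. So using $\poly(L)$ random bits changes its mean negligibly.

A \emph{batch} consists of $L^{11}$ independent draws, and its estimate at $(\theta,y)$ is the average of $X$. By Hoeffding's inequality, this differs from $(Q_y*\psi)(\theta)$ by more than $1$ with probability $e^{-\Omega(L^5)}$. A \emph{seed} consists of independent batches numbered $0,\dots,2q$, where $q=L^2$. It has $\poly(L)$ bits.

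Let $\sigma_J$ be the imaginary part of the estimate of batch $0$ at $(\re\zeta_J,\im\zeta_J)$. For a leaf $x$, let $Y_j$ be the estimate of batch $j$ at $(\theta_x,y_0)$, and put
\begin{align*}
u_x^*&=\frac{e^{-iY_0/2}}{\sqrt{a(\theta_x)}}\sum_{k=0}^q\frac{(-i/2)^k}{k!}\prod_{j=1}^k(Y_j-Y_0),\\
v_x^*&=\frac{e^{iY_0/2}}{\sqrt{a(\theta_x)}}\sum_{k=0}^q\frac{(i/2)^k}{k!}\prod_{j=1}^k(Y_{q+j}-Y_0).
\end{align*}
Given the seed, each of $\sigma_J,u_x^*,v_x^*$ is computed deterministically at cost $\poly(L)$. Call a batch good if all the estimates taken from it, over all $J$ and $x$, have error at most $1$. Call a seed good if all its batches are good. By a union bound, a seed is bad with probability $e^{-\Omega(L^5)}$.

\emph{One seed.} Let $Z$ be the matrix with entries $u_x^*K_{xy}v_y^*$. For a good seed, the two sums above have modulus at most $e$. Also $|\sigma_J-s_J|\le1$, and $|\im Y_0-\sigma_x|=O(1)$ by Lemma \ref{lem:weights}(b). Hence $u_x^*e^{-\sigma_x/2}$ and $v_x^*e^{\sigma_x/2}$ are $O(\eta^{-1/2})$. Write
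\[
Z_{xy}=\big(u_x^*e^{-\sigma_x/2}\big)\big(e^{(\sigma_x-\sigma_y)/2}K_{xy}\big)\big(v_y^*e^{\sigma_y/2}\big).
\]
Lemma \ref{lem:tree} and (B1) give a circuit, controlled by the seed, that encodes $Z$ for every good seed with one fixed normalization $\alpha'=O(L^4/\eta)$. We clip all computed diagonal entries to their promised bounds. The circuit is then also defined for bad seeds, where its block is some contraction.

\emph{The average.} Conjugating by Hadamard gates on the seed register averages the block over the seeds. For every seed, $|Y_j|=O(L^3)$ and hence $\|Z\|\le e^{O(L^3)}$. Bad seeds therefore contribute negligibly both to the block and to $\mathbb EZ$. So we have encoded $\mathbb EZ$ with normalization $\alpha'$.

It remains to compute this mean. Condition on a good batch $0$, and let $\nu$ be the common mean of the other $Y_j$. By Eqs.~\eqref{eq:Qerr} and \eqref{eq:coef}, $\nu$ equals $\tilde\psi(\theta_x)$ up to a negligible error. By independence, the sum in $u_x^*$ has as its mean the Taylor polynomial of degree $q$ of $e^{-i(\nu-Y_0)/2}$. The exponent has modulus less than $1$. Thus the mean of $u_x^*$ is $u(\theta_x)$ with negligible relative error, and the same holds for $v_y^*$ and $v(\theta_y)$. The two estimates are conditionally independent, so their means multiply.

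Finally, $|u(\theta_x)v(\theta_y)|=N^{O(1)}$ by Eq.~\eqref{eq:mod} and Lemma \ref{lem:weights}(a,b). Hence $\|\mathbb EZ-D_uKD_v\|$ is negligible. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:block}}\label{app:lower}

Divide the circle into $M$ equal arcs $I_1,\dots,I_M$. Let $w_i$ be the symmetric tent function of height $1$ supported on $I_i$. It has mean $1/(2M)$ and Lipschitz constant $M/\pi$.

\begin{lemma}\label{lem:adv}
There is a constant $\rho_0\in(0,\frac12]$ with the following property. Let $f_*$ and $W$ be real or Hermitian matrix symbols with $\|W\|_\infty\le1$. Suppose that $T_n(f_*)$ has two simple eigenvalues, each at distance at least $1/2$ from all the others, with unit eigenvectors $p_\pm$. Suppose that
\[
m_i=\langle p_+|T_n(w_iW)|p_+\rangle-\langle p_-|T_n(w_iW)|p_-\rangle
\]
satisfies $0\le m_i\le1/M$ and $\sum_im_i\ge1/16$. Let $0<\rho\le\rho_0$ and $M/2\le\rho\tau\le M$, and put
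\[
f_z=f_*+\rho\sum_iz_iw_iW,\qquad z\in[0,1]^M .
\]
Then preparing $e^{-i\tau T_n(f_z)}(p_++p_-)/\sqrt2$ within trace distance $10^{-3}$, for all $z$, takes $\Omega(M)$ queries to any fixed multiple of $f_z$.
\end{lemma}

\begin{proof}
The perturbation has norm at most $\rho$. For small $\rho_0$, the two eigenvalues therefore continue to simple eigenvalues $\lambda_\pm(z)$, with unit eigenvectors $p_\pm^z=p_\pm+O(\rho)$. Put $\vartheta(z)=\tau(\lambda_+-\lambda_-)$. Up to a global phase and an error $O(\rho)$, the target state is
\[
(e^{-i\vartheta(z)}p_++p_-)/\sqrt2 .
\]
Two such states, with phases $\vartheta$ and $\vartheta'$, have trace distance $|\sin\frac{\vartheta-\vartheta'}2|$.

The derivative of a simple eigenvalue is the expectation of the perturbation in its eigenvector. Hence
\[
\frac{\partial\vartheta}{\partial z_i}=\rho\tau\,(m_i+e_i(z)),\qquad\sum_i|e_i(z)|=O(\rho).
\]
The bound on the sum holds because $\sum_iw_i\le1$, and because the function $p(\theta)^\dagger W(\theta)p(\theta)$ changes by $O(\rho)$ in $L^1$ when $p_\pm$ is replaced by $p_\pm^z$.

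Choose $z$ and $i$ uniformly, and obtain $z'$ from $z$ by resampling coordinate $i$. Then
\[
\vartheta(z')-\vartheta(z)=\rho\tau m_i(z_i'-z_i)+r,
\]
where $|r|\le\rho\tau\int_0^1|e_i|\,\ud z_i$. Since $\rho\tau\le M$, we get $\mathbb E|r|=O(\rho)$. The main term has modulus at most $1$, and its mean modulus is $(\rho\tau/3M)\sum_im_i\ge1/96$. Use $|\sin(x/2)|\ge|x|/\pi$ for $|x|\le1$. The mean trace distance between the outputs on $z$ and $z'$ is then at least
\begin{equation}\label{eq:far}
\frac1{96\pi}-O(\rho)-2\cdot10^{-3}\ge10^{-3},
\end{equation}
provided $\rho_0$ is small enough.

Purify the algorithm, and let $\Psi_z$ be its state at a given step. Let $P_i$ project onto queries at points of $I_i$. The oracles for $z$ and $z'$ agree elsewhere, so one query changes $\langle\Psi_z|\Psi_{z'}\rangle$ by at most
\[
2\|P_i\Psi_z\|\|P_i\Psi_{z'}\|\le\|P_i\Psi_z\|^2+\|P_i\Psi_{z'}\|^2 .
\]
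Each of $z$ and $z'$ is independent of $i$, so this has mean at most $2/M$. After $k$ queries, $\mathbb E(1-|\langle\Psi_z|\Psi_{z'}\rangle|)\le2k/M$. The mean trace distance is therefore at most $2\sqrt{k/M}$. Comparison with \eqref{eq:far} gives $k=\Omega(M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $f_*=W=c$, where $c(\theta)=\cos((n-1)\theta)$. Then
\[
T_n(c)=\tfrac12\big(|0\rangle\langle n-1|+|n-1\rangle\langle0|\big).
\]
Its nonzero eigenvalues are $\pm1/2$, with $p_\pm=(|0\rangle\pm|n-1\rangle)/\sqrt2$. The initial state in Lemma \ref{lem:adv} is thus $|0\rangle$.

Since $|p_\pm(\theta)|^2=1\pm c(\theta)$, the number $m_i$ is the mean of $2w_ic^2$, which lies in $[0,1/M]$. We have $\sum_iw_i\ge1/4$ on three quarters of the circle, and $c^2\ge1/2$ on half of it. Both hold on at least a quarter, so $\sum_im_i\ge1/16$.

Put $C=2/\rho_0$, $\rho=\rho_0$, $\tau=\delta t/2$ and $M=\lceil\rho\tau\rceil$. Then $\rho\tau\ge1$, so $M/2\le\rho\tau\le M\le\delta t$. The symbol $f=(\delta/2)f_z$ satisfies $tT_n(f)=\tau T_n(f_z)$ and $|f|\le1$. Moreover $\omega_f(1/n)\le\frac\delta2(1+2\rho)\le\delta$, and its Lipschitz constant is at most
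\[
\frac\delta2\Big((1+\rho)n+\frac{\rho M}\pi\Big)\le\delta\max(n,\delta t).
\]
Lemma \ref{lem:adv} gives $\Omega(M)=\Omega(\delta t)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
In a basis $\uparrow,\downarrow$ of $\mathbb C^2$, take
\[
f_*=\begin{pmatrix}1/4&e^{i\theta}\\e^{-i\theta}&-1/4\end{pmatrix},\qquad
W=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
The matrix $T_n(f_*)$ couples $|j+1,\uparrow\rangle$ to $|j,\downarrow\rangle$, and each such pair has eigenvalues $\pm\sqrt{17}/4$. The two uncoupled vectors $p_+=|0,\uparrow\rangle$ and $p_-=|n-1,\downarrow\rangle$ have eigenvalues $\pm1/4$, and $m_i=1/(2M)$.

Put $M=\lceil\sqrt t\,\rceil$, $\rho=1/M$ and $\tau=t$. For large $t$, the hypotheses of Lemma \ref{lem:adv} hold, and $f_z$ has norm and Lipschitz constant at most $2$. The lemma gives $\Omega(\sqrt t)$ queries.
\end{proof}

\end{document}
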